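# A Smooth Convex Problem on Which Gradient Projection Stays Away from the Minimizer for All Step Sizes, and a Randomized Two-Parameter Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-projection algorithm (GPA) may converge only weakly, so it is often combined with a viscosity or anchoring term. We ask whether a better choice of step sizes could replace that term. For each $\varepsilon\in(0,1)$ we construct a convex $C^\infty$ function on $\ell^2$, with Lipschitz gradient and unique minimizer $0$, for which GPA over the positive cone satisfies $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for every feasible starting point and every sequence of real step sizes. The bound persists under relaxation and momentum with nonnegative coefficients. Without constraints, the iterates stay away from the minimizer for every starting point outside a closed nowhere dense cone. In contrast, two relaxation parameters per iteration suffice in a separable Hilbert space. One acts on an initial block of coordinates, chosen by an adaptive randomized rule, and the other acts on the remaining coordinates. The iterates then converge in norm to a minimizer, almost surely, for every consistent convex problem with globally Lipschitz gradient.

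## 1. Introduction

We are concerned with the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

in which $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:H\to\mathbb R$ is a differentiable convex function with

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in H. \tag{1.2}$$

We write $S$ for the set of solutions and call the problem consistent if $S\neq\emptyset$.

The gradient-projection algorithm, studied by Levitin and Polyak [1], is

$$x_{n+1}=\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)),\qquad n\ge0. \tag{1.3}$$

For a consistent problem, its iterates converge weakly to a point of $S$ whenever

$$0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<\frac2L. \tag{1.4}$$

Xu [2] treated (1.3) by means of averaged mappings, together with the relaxed scheme

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)). \tag{1.5}$$

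He showed that GPA need not converge in norm, and he recovered norm convergence by introducing a contraction $h$:

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)). \tag{1.6}$$

Tian and Li [3] added a Lipschitz, strongly monotone operator $F$ and considered

$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\mu\theta_nF)\operatorname{Proj}_C(x_n-\lambda_n\nabla f(x_n)). \tag{1.7}$$

Under their hypotheses, which include (1.4) and $\sum\theta_n=\infty$, this sequence converges in norm to the point $x^*\in S$ satisfying $\langle(\mu F-\gamma h)x^*,x-x^*\rangle\ge0$ for all $x\in S$.

The case for such modifications rests on a series of counterexamples. Failure of norm convergence was shown by Genel and Lindenstrauss [4] for averaged iterations, by Baillon [5] for subgradient flows, by Güler [6] for the proximal point algorithm, and by Hundal [7] for alternating projections; see also [8]. Recently it has been shown for Cesàro means of alternating projections [9], and for FISTA and Nesterov's method [10]. As far as we know, none of these examples covers all step sizes or all starting points.

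This leaves open whether (1.3) really has to be modified. Exact line search, Barzilai–Borwein steps [11] and long-step schedules [12] are not confined to (1.4), and even negative steps are useful in min-max problems [13]. One might hope that, for each problem, some choice of $\{\lambda_n\}$ leads to a minimizer in norm, at least from most starting points.

In this paper we show that this hope is false. Let $K$ be the positive cone of $H=\ell^2$, and let $\varepsilon\in(0,1)$. We construct a single convex $C^\infty$ function $f$, satisfying (1.2) and having the unique minimizer $x^*=0$, for which (1.3) with $C=K$ obeys

$$\|x_n-x^*\|\ge(1-\varepsilon)\|x_0-x^*\|\qquad\text{for all }x_0\in K,\ \{\lambda_n\}\subset\mathbb R,\ n\ge0. \tag{1.8}$$

Since $f$ is fixed first, the steps may be adaptive, random, or chosen with full knowledge of $f$. The same function defeats (1.5) and the usual momentum methods, provided the relaxation and momentum coefficients are nonnegative. For $C=H$ it does so from every starting point outside $-K$ (Theorem 3.2 and Corollary 3.3). On this problem, essentially all the progress that (1.6) and (1.7) make in norm from a point of $K$ comes from the added term (Corollary 3.4).

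The proof produces a convex function $\Phi$ that is close to the norm on $K$ and has, at every point, a subgradient orthogonal to $\nabla f$. Thus $\Phi$ is a first integral of the gradient field. Because it is convex, no step along the gradient line can lower it. Our arrangement of homogeneous planar functions along consecutive coordinates goes back to Baillon [5]. The new ingredient is the exact convex first integral.

We then show that the obstruction disappears when two parameters per iteration are allowed. Let $H$ be separable, and let $\lambda_n\equiv\lambda\in(0,2/L)$. In (1.5), use the relaxation parameter $1$ on an initial block of coordinates and $1-\sigma$ on the others, for any fixed $\sigma\in(0,1)$. With an adaptive randomized choice of the block, the iterates almost surely converge in norm to a minimizer of any consistent problem (Theorem 3.6 and Corollary 3.7). No anchor or contraction is used. Unlike (1.7), this method does not select a prescribed minimizer.

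## 2. Preliminaries

From now on $H$ is separable and infinite-dimensional, with a fixed orthonormal basis $\{e_i\}_{i\ge1}$. The coordinates of $x\in H$ are denoted by $\xi_i$. For real $t$, put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Let

$$K=\{x\in H:\xi_i\ge0\text{ for all }i\},\qquad x^+=\operatorname{Proj}_Kx=\sum_i\xi_i^+e_i.$$

Note that $x^+-x\in K$ and that the closed cone $K$ has empty interior. A function is *sublinear* if it is convex and positively homogeneous. A mapping is *averaged* if it equals $(1-a)I+aR$ with $a\in(0,1)$ and $R$ nonexpansive.

The first two lemmas are standard. The other two are the building blocks of our example.

**Lemma 2.1** (see [2, 14]). *If $T:H\to H$ is averaged, then there is $c>0$ such that*

$$\|Tx-z\|^2\le\|x-z\|^2-c\|Tx-x\|^2,\qquad x\in H,\ z\in\operatorname{Fix}T. \tag{2.1}$$

*If $f$ is convex, (1.2) holds and $0<\lambda<2/L$, then $\operatorname{Proj}_C(I-\lambda\nabla f)$ is averaged and its fixed point set is $S$.*

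**Lemma 2.2** (see [15]). *A nonnegative supermartingale converges almost surely to a finite limit.*

**Lemma 2.3.** *Let $0<\delta\le1/4$. There are sublinear functions $g,\varphi:\mathbb R^2\to[0,\infty)$, each of class $C^\infty$ where it is positive, and constants $m>0$, $\kappa\in(0,1)$ and $M_1,M_2,\dots$ with the following properties. Here we set $\nabla\varphi=0$ wherever $\varphi=0$.*

(i) *$m\max\{s^+,t^-\}\le g(s,t)\le s^++t^-$, and $\|D^kg\|\le M_kg^{1-k}$ on $\{g>0\}$ for all $k\ge1$.*

(ii) *At every point, $\nabla\varphi$ is a subgradient of $\varphi$ with nonnegative components, and*

$$e^{-2\delta}\sqrt{(s^+)^2+(t^+)^2}\le\varphi(s,t)\le\sqrt{(s^+)^2+(t^+)^2}. \tag{2.2}$$

(iii) *If $s^+<\kappa t$, then $\varphi(s,t)=t$ and $\nabla\varphi(s,t)=(0,1)$.*

(iv) *If $t<-s^+$, then $\partial_sg(s,t)=0$ and $\partial_t\varphi(s,t)=0$.*

(v) *$\langle\nabla g,\nabla\varphi\rangle=0$ on $\{g>0\}$.*

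*Proof.* Mollify the function $\vartheta\mapsto\min\{\pi/2,(\vartheta+3\delta/4)^+\}$ with a smooth probability density supported in $[-\delta/4,\delta/4]$. The result is a smooth nondecreasing function $a:\mathbb R\to[0,\pi/2]$ such that

- $a(\vartheta)=0$ for $\vartheta\le-\delta$;
- $a(\vartheta)=\pi/2$ for $\vartheta\ge(\pi-\delta)/2$;
- $\vartheta<a(\vartheta)\le\vartheta+\delta$ for $-\delta\le\vartheta<\pi/2$.

Put $\omega(\vartheta)=a(\vartheta)-\vartheta$. Then $0<\omega<\pi$ on $(-\pi,\pi/2)$ and $|\omega|<\pi/2$ on $(-\pi/2,\pi)$. Let $u$ and $v$ be positive solutions of

$$u'=-u\cot\omega\ \text{ on }(-\pi,\pi/2),\qquad v'=v\tan\omega\ \text{ on }(-\pi/2,\pi),\qquad v(\pi/2)=1. \tag{2.3}$$

In polar coordinates $(s,t)=r(\cos\vartheta,\sin\vartheta)$, define $g=ru(\vartheta)$ and $\varphi=rv(\vartheta)$ on the corresponding open sectors. Extend both functions by zero. Solving (2.3) where $a$ is constant gives, within the respective sectors,

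$$\begin{aligned}g&=-c_1t,&\varphi&=c_2s&&\text{for }\vartheta\le-\delta,\\ g&=c_3s,&\varphi&=t&&\text{for }\vartheta\ge(\pi-\delta)/2,\end{aligned} \tag{2.4}$$

with $c_1,c_2,c_3>0$. Differentiating (2.3), we obtain

$$u''+u=\frac{ua'}{\sin^2\omega}\ge0,\qquad v''+v=\frac{va'}{\cos^2\omega}\ge0.$$

The Hessian of $ru(\vartheta)$ has eigenvalues $0$ and $(u''+u)/r$, and likewise for $v$. Hence $g$ and $\varphi$ are locally convex in their sectors. Near the boundary rays they equal $c_1t^-$, $c_3s^+$, $c_2s^+$ or $t^+$. Thus both functions are continuous on $\mathbb R^2$ and convex along every line that misses the origin. By continuity they are convex, and therefore sublinear.

In the respective sectors, (2.3) yields

$$\nabla g=\frac{u}{\sin\omega}(\sin a,-\cos a),\qquad\nabla\varphi=\frac{v}{\cos\omega}(\cos a,\sin a). \tag{2.5}$$

This proves (v). It also proves the first assertion of (ii), because $0$ is a subgradient wherever $\varphi=0$. In particular, $\varphi$ is nondecreasing in each variable. Statements (iii) and (iv) follow from (2.4), with $\kappa=\tan(\delta/2)$.

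On $[-\delta,\pi/2]$ we have $0\le v'/v\le\tan\delta$, and $(\pi/2+\delta)\tan\delta\le2\delta$. So $e^{-2\delta}\le v\le1$ on this interval, which gives (2.2) in the first quadrant. In the second and third quadrants, $\varphi$ equals $t$ and $0$, respectively. A convex function dominates any linear function with which it agrees on an open set. In the fourth quadrant we therefore have

$$c_2s\le\varphi(s,t)\le\varphi(s,0)\le s,\qquad c_2=\frac{v(-\delta)}{\cos\delta}\ge e^{-2\delta}.$$

This completes (ii).

In the same way, $g\ge\max\{c_3s^+,c_1t^-\}$. Sublinearity gives $g(s,t)\le g(1,0)s^++g(0,-1)t^-$. After multiplying $u$ by a small positive constant, we have the first part of (i). Finally, $D^kg$ is homogeneous of degree $1-k$. It is bounded on the arc $r=1$, $-\pi<\vartheta<\pi/2$, since $g$ is linear near both ends of the arc. As $g\le2r$, the derivative bounds follow. ∎

The next lemma replaces a weighted maximum by a smooth function whose gradient involves only the dominant terms. The implicit definition in the proof is a variant of Kuiper's construction of a smooth norm on $c_0$; see [16].

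**Lemma 2.4.** *Let $G_0,G_1,\dots:H\to[0,\infty)$ be sublinear functions with $G_i(x)\le2\|x\|$, whose only common zero is $0$. Assume that on $\{G_i>0\}$ the function $G_i$ is $C^\infty$ and satisfies $\|D^kG_i\|\le M_{i,k}G_i^{1-k}$ for all $k\ge1$. Let*

$$0<b_i\le2^{-i},\qquad b_iM_{i,k}\le1\quad(1\le k\le i). \tag{2.6}$$

*Call an index $i$ active at $x$ if*

$$G_i(x)>0\qquad\text{and}\qquad b_jG_j(x)\le3\cdot2^j\,b_iG_i(x)\quad\text{for all }j\ge0. \tag{2.7}$$

*Then there is a convex function $f\in C^\infty(H)$, with bounded derivatives of every order $k\ge1$ and unique minimizer $0$, such that for each $x\ne0$ the vector $\nabla f(x)$ is a finite linear combination of vectors $\nabla G_i(x)$ with $i$ active at $x$.*

*Proof.* (1) *An auxiliary sublinear function.* Mollifying $(w-2)^+$ with an even kernel gives a smooth, convex, nondecreasing function $\chi\ge(w-2)^+$ with $\chi(w)=0$ for $w\le1$ and $\chi(w)=w-2$ for $w\ge3$. Set

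$$\Theta(x,r)=\sum_{i=0}^\infty2^{-i}\chi\!\left(\frac{b_iG_i(x)}{r}\right),\qquad x\in H,\ r>0.$$

The sum is locally finite, and its $i$th term vanishes near any point where $G_i=0$. Hence $\Theta$ is $C^\infty$. Since $w\chi'(w)\ge\chi(w)$, we have

$$-r\,\partial_r\Theta(x,r)\ge\Theta(x,r). \tag{2.8}$$

For $x\ne0$, the function $\Theta(x,\cdot)$ tends to $\infty$ as $r\downarrow0$ and vanishes for $r\ge2\|x\|$. By (2.8), there is a unique $N(x)\in(0,2\|x\|)$ with $\Theta(x,N(x))=1$. Put $N(0)=0$. Then $N$ is the Minkowski functional of the convex set $\{x:\Theta(x,1)\le1\}$, so it is sublinear. By the implicit function theorem, it is $C^\infty$ on $H\setminus\{0\}$.

The gradient $\nabla N=-\nabla_x\Theta/\partial_r\Theta$ is a finite combination of those $\nabla G_i(x)$ for which $b_iG_i(x)>N(x)$. For every $j$, the equation $\Theta=1$ gives $b_jG_j(x)\le(2^j+2)N(x)$. Hence all these indices $i$ are active.

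(2) *Derivative bounds.* Let $N(x)=1$ and put $w_i=b_iG_i(x)$. If $w_i<1$, the $i$th term of $\Theta$ vanishes near $(x,1)$. If $w_i\ge1$, then $G_i(x)\ge1$, and so

$$\|D^k(b_iG_i)(x)\|\le b_iM_{i,k},\qquad k\ge1.$$

For fixed $k$, the right side is bounded in $i$ by (2.6). Now use the chain rule when $1\le w_i\le3$, and the formula $\chi(w)=w-2$ when $w_i>3$. The derivative of order $k$ of $\chi(b_iG_i/r)$ at $(x,1)$ then has norm at most $C_k(1+w_i)$, with $C_k$ independent of $i$ and $x$. Consequently,

$$\|D^k\Theta(x,1)\|\le C_k\sum_{i=0}^\infty2^{-i}\bigl(3+\chi(w_i)\bigr)=7C_k.$$

Also $|\partial_r\Theta(x,1)|\ge1$ by (2.8). Repeated implicit differentiation shows that each $D^kN$ is bounded on $\{N=1\}$. By homogeneity,

$$\|D^kN(x)\|\le C_k'N(x)^{1-k},\qquad x\ne0,\ k\ge1. \tag{2.9}$$

(3) *The function $f$.* Take $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,0]$, $\zeta''>0$ on $(0,1)$ and $\zeta''=0$ on $[1,\infty)$. Then $f=\zeta\circ N$ is convex and nonnegative, and it vanishes only at $0$. Its gradient has the required form. By (2.9), for $x\neq0$ and $k\ge1$,

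$$\|D^kf(x)\|\le C_k''\sum_{l=1}^k\bigl|\zeta^{(l)}(N(x))\bigr|\,N(x)^{l-k}.$$

All derivatives of $\zeta$ vanish at $0$, and $\zeta$ is affine on $[1,\infty)$. So the right side is bounded, and it is $O(\|x\|^2)$ as $x\to0$. Likewise $f(x)=O(\|x\|^2)$. By induction on $k$, the derivative $D^kf(0)$ exists and equals $0$, and $f\in C^\infty(H)$. ∎

## 3. Main Results

Fix $\varepsilon\in(0,1)$ and $L>0$. For $i\ge1$, apply Lemma 2.3 with $\delta_i=\varepsilon2^{-i-1}$, and denote the resulting objects by $g_i$, $\varphi_i$, $m_i$, $\kappa_i$ and $M_{i,k}$. Put $\kappa_0=1$, and define

$$G_0(x)=\xi_1^-,\qquad G_i(x)=g_i(\xi_i,\xi_{i+1})\quad(i\ge1). \tag{3.1}$$

By Lemma 2.3(i), these functions satisfy the hypotheses of Lemma 2.4. In particular, $G_i(x)=0$ forces $\xi_i\le0$ and $G_{i-1}(x)=0$ forces $\xi_i\ge0$, so their only common zero is $0$.

Let $b_0=1$. Choose $b_1,b_2,\dots$ successively, so small that (2.6) holds and

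$$12\,b_i\sum_{j=1}^{i-1}\frac{2^j}{m_jb_j}\le\kappa_{i-1}. \tag{3.2}$$

Let $f$ be the function given by Lemma 2.4, multiplied by a positive constant so that $\|D^2f\|\le L$. Finally, define

$$s_0(x)=0,\qquad s_1(x)=\xi_1^+,\qquad s_{i+1}(x)=\varphi_i\bigl(s_i(x),\xi_{i+1}\bigr)\quad(i\ge1). \tag{3.3}$$

We first establish the properties of these functions.

**Proposition 3.1.** *With the above definitions, the following statements hold.*

(i) *The function $f$ is convex and $C^\infty$, satisfies (1.2), and has the unique minimizer $0$, both on $H$ and on $K$.*

(ii) *The limit $\Phi(x)=\lim_{i\to\infty}s_i(x)$ exists for all $x\in H$. The function $\Phi$ is sublinear and $1$-Lipschitz, satisfies $\Phi(x+w)\ge\Phi(x)$ for $w\in K$, and obeys*

$$(1-\varepsilon)\|x^+\|\le\Phi(x)\le\|x^+\|. \tag{3.4}$$

(iii) *For every $x\in H$ there is $p\in\partial\Phi(x)\cap K$ with $\langle p,\nabla f(x)\rangle=0$.*

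*Proof.* (i) This follows from Lemma 2.4.

(ii) By Lemma 2.3(ii) and induction, each $s_i$ is sublinear and nondecreasing in every coordinate. Since $\sum_i2\delta_i=\varepsilon$, the inequalities (2.2) give

$$e^{-\varepsilon}\Bigl(\sum_{j\le i}(\xi_j^+)^2\Bigr)^{1/2}\le s_i(x)\le\Bigl(\sum_{j\le i}(\xi_j^+)^2\Bigr)^{1/2}. \tag{3.5}$$

In particular, $s_i$ is $1$-Lipschitz. Moreover, $s_{i+1}\ge e^{-2\delta_i}s_i$. Hence the bounded sequence $s_i(x)\exp(2\sum_{j<i}\delta_j)$ is nondecreasing, and $s_i(x)$ converges. The stated properties pass to the limit.

(iii) For $x=0$ take $p=0$. Now fix $x\ne0$, and write $s_i$ and $G_i$ for their values at $x$. Put $p_1=e_1$ if $\xi_1>0$, and $p_1=0$ otherwise. For $i\ge1$, put

$$p_{i+1}=\partial_s\varphi_i(s_i,\xi_{i+1})\,p_i+\partial_t\varphi_i(s_i,\xi_{i+1})\,e_{i+1}. \tag{3.6}$$

The two coefficients are nonnegative and form a subgradient of $\varphi_i$. By induction, $p_i$ is a subgradient of $s_i(\cdot)$ at $x$ and lies in $K\cap\operatorname{span}\{e_1,\dots,e_i\}$. Since $s_i(\cdot)$ is $1$-Lipschitz, $\|p_i\|\le1$.

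We claim that

$$\langle p_{i+1},\nabla G_i(x)\rangle=0\qquad\text{whenever }i\text{ is active at }x. \tag{3.7}$$

If $i=0$ is active, then $\xi_1<0$ and $p_1=0$. Let $i\ge1$ be active. From (3.5), Lemma 2.3(i), (2.7) and (3.2), we get

$$s_{i-1}\le\sum_{j=1}^{i-1}\xi_j^+\le\sum_{j=1}^{i-1}\frac{G_j}{m_j}\le3b_iG_i\sum_{j=1}^{i-1}\frac{2^j}{m_jb_j}\le\frac{\kappa_{i-1}}4G_i. \tag{3.8}$$

*Case 1: $\kappa_{i-1}\xi_i>s_{i-1}$.* Then $s_i=\xi_i$ and $p_i=e_i$. This holds by definition if $i=1$, and by Lemma 2.3(iii) if $i\ge2$. So $p_{i+1}$ and $\nabla G_i(x)$ are the vectors $\nabla\varphi_i(\xi_i,\xi_{i+1})$ and $\nabla g_i(\xi_i,\xi_{i+1})$ in the plane spanned by $e_i$ and $e_{i+1}$. They are orthogonal by Lemma 2.3(v).

*Case 2: $\kappa_{i-1}\xi_i\le s_{i-1}$.* By (3.8), we have $\xi_i^+\le G_i/4$ and $s_i\le s_{i-1}+\xi_i^+\le G_i/2$. Since $0<G_i\le\xi_i^++\xi_{i+1}^-$, it follows that

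$$\xi_{i+1}^-\ge\tfrac34G_i>\max\{\xi_i^+,s_i\}.$$

Thus Lemma 2.3(iv) applies at both $(\xi_i,\xi_{i+1})$ and $(s_i,\xi_{i+1})$. It shows that $\nabla G_i(x)$ is a multiple of $e_{i+1}$ and that $p_{i+1}$ is a multiple of $p_i$. These vectors are orthogonal, and (3.7) is proved.

For $k>i+1$, the recursion (3.6) gives $p_k\in\mathbb Rp_{i+1}+\operatorname{span}\{e_{i+2},\dots,e_k\}$. Hence (3.7) implies that $\langle p_k,\nabla G_i(x)\rangle=0$ for every active $i$ and every $k>i$. By Lemma 2.4, $\langle p_k,\nabla f(x)\rangle=0$ for all large $k$.

Let $p$ be a weak cluster point of $\{p_k\}$. Then $p\in K$ and $\langle p,\nabla f(x)\rangle=0$. Passing to the limit along a subsequence in

$$s_k(y)\ge s_k(x)+\langle p_k,y-x\rangle,\qquad y\in H,$$

we obtain $p\in\partial\Phi(x)$. ∎

The main theorem now follows. It allows an arbitrary move along the gradient line, extrapolation away from any earlier points, and an arbitrary correction in $K$.

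**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ and $L>0$, there is a convex function $f\in C^\infty(H)$, satisfying (1.2) and having the unique minimizer $0$, with the following property. Let $x_0\in H$ and*

$$x_{n+1}=x_n-\lambda_n\nabla f(x_n)+\sum_{i<n}\beta_{n,i}(x_n-x_i)+w_n,\qquad n\ge0, \tag{3.9}$$

*where $\lambda_n\in\mathbb R$, $\beta_{n,i}\ge0$ and $w_n\in K$ are arbitrary. Then*

$$\|x_n\|\ge(1-\varepsilon)\|x_k^+\|\qquad\text{for all }n\ge k\ge0. \tag{3.10}$$

*Proof.* Take $f$ and $\Phi$ from Proposition 3.1. We show by induction that $\{\Phi(x_n)\}$ is nondecreasing. Assume that $\Phi(x_0)\le\dots\le\Phi(x_n)$, and let $p$ be given by Proposition 3.1(iii) at $x_n$. For $i<n$, the subgradient inequality gives

$$\langle p,x_n-x_i\rangle\ge\Phi(x_n)-\Phi(x_i)\ge0.$$

Also $\langle p,\nabla f(x_n)\rangle=0$, and $\langle p,w_n\rangle\ge0$ because $p,w_n\in K$. Therefore

$$\Phi(x_{n+1})\ge\Phi(x_n)+\langle p,x_{n+1}-x_n\rangle\ge\Phi(x_n).$$

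By (3.4), we conclude that $\|x_n\|\ge\Phi(x_n)\ge\Phi(x_k)\ge(1-\varepsilon)\|x_k^+\|$. ∎

Specializing the coefficients in (3.9) gives the standard algorithms.

**Corollary 3.3.** *Let $f$ be the function constructed above, let $C=K$ or $C=H$, and let $x_0\in C$. Let $\lambda_n\in\mathbb R$ and $\alpha_n,\beta_n,\beta_n'\ge0$ be arbitrary. Suppose that $\{x_n\}$ is generated by one of the following:*

(i) *the algorithm (1.3) or its relaxed form (1.5);*

(ii) *the projected heavy-ball method, with $x_{-1}=x_0$ and*

$$x_{n+1}=\operatorname{Proj}_C\bigl(x_n+\beta_n(x_n-x_{n-1})-\lambda_n\nabla f(x_n)\bigr);$$

(iii) *the accelerated method, with $y_0=x_0$ and*

$$x_{n+1}=\operatorname{Proj}_C(y_n-\lambda_n\nabla f(y_n)),\qquad y_{n+1}=x_{n+1}+\beta_n(x_{n+1}-x_n)+\beta_n'(x_{n+1}-y_n).$$

*Then $\|x_n\|\ge(1-\varepsilon)\|x_0^+\|$ for all $n$. In particular, no subsequence converges in norm to the minimizer if $C=K$ and $x_0\ne0$, or if $C=H$ and $x_0\notin-K$.*

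*Proof.* For both choices of $C$, we have $\operatorname{Proj}_Cy-y\in K$ for all $y\in H$. Hence (i) and (ii) have the form (3.9). In case (iii), the interlaced sequence $x_0,x_1,y_1,x_2,y_2,\dots$ has that form. ∎

For $C=H$, case (ii) includes the nonlinear conjugate gradient methods with positive step lengths and nonnegative conjugacy coefficients. Case (iii) includes Nesterov's method, FISTA [17] and the optimized gradient method [18], with any backtracking and any resetting of the momentum to zero.

For constant $\lambda\in(0,2/L)$, case (i) gives an averaged mapping $T:K\to K$ whose orbits all converge weakly to $0$, although $\|T^nx\|\ge(1-\varepsilon)\|x\|$ for all $x\in K$ and all $n$.

For the hybrid algorithms we obtain the following.

**Corollary 3.4.** *Let $f$, $C$, $x_0$ and $\{\lambda_n\}$ be as in Corollary 3.3. Let $\theta_n\in[0,1)$, and put $V_n=\operatorname{Proj}_C(I-\lambda_n\nabla f)$.*

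(i) *Every sequence satisfying (1.7) obeys*

$$\|x_n\|\ge(1-\varepsilon)\|x_0^+\|-\sum_{k<n}\theta_k\|\gamma h(x_k)-\mu FV_kx_k\|.$$

(ii) *If $h$ is any mapping from $C$ into $K$, then the sequence (1.6) obeys*

$$\|x_n\|\ge(1-\varepsilon)\|x_0^+\|\prod_{k<n}(1-\theta_k). \tag{3.11}$$

*In this case, if $x_0\notin-K$, norm convergence to the minimizer forces $\sum\theta_n=\infty$.*

*Proof.* The proof of Theorem 3.2 shows that $\Phi(V_nx)\ge\Phi(x)$ for all $x\in H$. Part (i) follows because $\Phi$ is $1$-Lipschitz. In (ii), Proposition 3.1(ii) gives

$$\Phi(x_{n+1})\ge\Phi\bigl((1-\theta_n)V_nx_n\bigr)\ge(1-\theta_n)\Phi(x_n),$$

and (3.4) completes the proof. ∎

Adaptively chosen anchoring parameters can be summable on particular problems [19]. By (3.11), no rule for choosing them can achieve this on ours, in the setting of (ii) with $x_0\notin-K$. If $x_0\in K$, $h=0$ and $0<\lambda_n<2/L$, then $\|x_n\|\le\|x_0\|\prod_{k<n}(1-\theta_k)$. So (3.11) is exact up to the factor $1-\varepsilon$.

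**Remark 3.5.** (a) One cannot take $\varepsilon=0$ in (1.8). By Lemma 2.1, a step with $0<\lambda<2/L$ from a point outside $S$ strictly reduces the distance to each minimizer.

(b) When $C=H$, no example can have $\|x_0\|$ in place of $\|x_0^+\|$ for all starting points. Indeed, let $f$ be any convex function satisfying (1.2), with unique minimizer $0$ and $f(0)=0$. Put $M=\sup_{\|y\|\le1}f(y)$, and choose $y_k\neq0$ in the unit ball with $f(y_k)\to M$. Put $u_k=\nabla f(y_k)/\|\nabla f(y_k)\|$. Convexity gives

$$\|\nabla f(y_k)\|\ge f(y_k),\qquad M\ge f(u_k)\ge f(y_k)+\|\nabla f(y_k)\|\bigl(1-\langle u_k,y_k\rangle\bigr).$$

Hence $\langle u_k,y_k\rangle\to1$. Thus $\|y_k\|\to1$, while the points $y_k-u_k$, each reached by one gradient step, tend to $0$.

(c) The bound (1.8) also holds on the bounded set $C=\{x\in K:\|x\|\le1\}$, for every $x_0\in C$. Here $\operatorname{Proj}_Cy=y^+/\max\{1,\|y^+\|\}$, so $\Phi(\operatorname{Proj}_Cy)\ge\min\{\Phi(y),1-\varepsilon\}$. Along (1.3) we get $\Phi(x_n)\ge\min\{\Phi(x_0),1-\varepsilon\}\ge(1-\varepsilon)\|x_0\|$.

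We now turn to the algorithm with two parameters. Let $T:H\to H$ be averaged, and fix $\sigma\in(0,1)$. For $k\ge0$, let $Q_k$ be the orthogonal projection onto the closed span of $\{e_i:i>k\}$. Let $J_0,J_1,\dots$ be independent random integers with $\mathbb P(J_n=j)=2^{-j}$ for $j\ge1$.

The algorithm keeps integer markers $k_n^j$, $j\ge1$, starting from $k_0^j=0$. Given $x_0\in H$, it computes

$$x_{n+1}=x_n+A_n(Tx_n-x_n),\qquad A_n=I-\sigma Q_{k_n^{J_n}}, \tag{3.12}$$

and then updates the markers by

$$k_{n+1}^j=\begin{cases}\min\{k:\|Q_kx_{n+1}\|\le2^{-j-1}\},&\text{if }j\le n+1\text{ and }\|Q_{k_n^j}x_{n+1}\|>2^{-j},\\ k_n^j,&\text{otherwise.}\end{cases} \tag{3.13}$$

Thus the relaxation parameter is $1$ up to the selected marker and $1-\sigma$ beyond it. Markers never move backward, and at most $n$ of them are nonzero at time $n$. Each iteration evaluates $T$ once, and no earlier iterate is stored.

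The proof below uses two known devices: decreasing variable metrics [20], and weighting each coordinate by the reciprocal of its expected relaxation, as in random block-coordinate methods [21]. In general these yield weak convergence. The rule (3.13) supplies the missing compactness.

**Theorem 3.6.** *Let $T:H\to H$ be averaged with $\operatorname{Fix}T\ne\emptyset$, and let $\sigma\in(0,1)$. For every $x_0\in H$, the sequence generated by (3.12) and (3.13) almost surely converges in norm to a fixed point of $T$. Moreover, with $c$ as in (2.1),*

$$\mathbb E\sum_{n=0}^\infty\|Tx_n-x_n\|^2\le\frac{\operatorname{dist}(x_0,\operatorname{Fix}T)^2}{c(1-\sigma)}. \tag{3.14}$$

*Proof.* (1) *A decreasing family of norms.* Write $\mathbb E_n$ for conditional expectation given $J_0,\dots,J_{n-1}$, and put

$$B_n=\mathbb E_nA_n=I-\sigma\sum_{j\ge1}2^{-j}Q_{k_n^j},\qquad\|x\|_n^2=\langle B_n^{-1}x,x\rangle.$$

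All these operators are diagonal, and $(1-\sigma)I\le B_n\le B_{n+1}\le I$. Hence

$$\|x\|^2\le\|x\|_{n+1}^2\le\|x\|_n^2\le(1-\sigma)^{-1}\|x\|^2. \tag{3.15}$$

Let $R_n^j=Q_{k_n^j}-Q_{k_{n+1}^j}$. For fixed $j$, these are orthogonal projections with mutually orthogonal ranges. Comparing diagonal entries gives $B_n^{-1}-B_{n+1}^{-1}\ge B_{n+1}-B_n$. Therefore

$$\Delta_n(z):=\|x_{n+1}-z\|_n^2-\|x_{n+1}-z\|_{n+1}^2\ge\sigma\sum_{j\ge1}2^{-j}\|R_n^j(x_{n+1}-z)\|^2. \tag{3.16}$$

(2) *A supermartingale.* Let $z\in\operatorname{Fix}T$ and $d_n=Tx_n-x_n$. Since $\|x_{n+1}-z\|\le3\|x_n-z\|$, the random variables below are integrable. We have $\mathbb E_nA_n^2\le B_n$, and these operators commute. Using (2.1), we get

$$\begin{aligned}\mathbb E_n\|x_{n+1}-z\|_n^2&\le\|x_n-z\|_n^2+2\langle d_n,x_n-z\rangle+\|d_n\|^2\\&=\|x_n-z\|_n^2+\|Tx_n-z\|^2-\|x_n-z\|^2\\&\le\|x_n-z\|_n^2-c\|d_n\|^2.\end{aligned}$$

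It follows that

$$Z_n(z)=\|x_n-z\|_n^2+\sum_{l<n}\bigl(c\|d_l\|^2+\Delta_l(z)\bigr)$$

is a nonnegative supermartingale. Taking expectations proves (3.14).

Let $S_0$ be a countable dense subset of $\operatorname{Fix}T$. By Lemma 2.2, almost surely the following hold for all $z\in S_0$:

$$\sum_n\|d_n\|^2<\infty,\qquad\sum_n\Delta_n(z)<\infty,\qquad\lim_{n\to\infty}\|x_n-z\|_n\text{ exists and is finite}. \tag{3.17}$$

We fix such an outcome for the rest of the proof. In particular, $\{x_n\}$ is bounded.

(3) *The sequence $\{x_n\}$ is relatively compact.* Fix $j\ge1$ and $z\in S_0$. By (3.16) and Bessel's inequality,

$$\sum_n\|R_n^jx_{n+1}\|^2\le\frac{2^{j+1}}\sigma\sum_n\Delta_n(z)+2\|z\|^2<\infty.$$

Whenever the $j$th marker moves, (3.13) gives $\|R_n^jx_{n+1}\|\ge2^{-j-1}$. So this marker moves only finitely often. If $k^j$ is its final position, then $\|Q_{k^j}x_n\|\le2^{-j}$ for all large $n$. Thus, for each $j$, the bounded sequence $\{x_n\}$ eventually lies within $2^{-j}$ of a finite-dimensional subspace. It is therefore totally bounded.

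(4) *The sequence $\{x_n\}$ converges.* Let $x^*$ be a norm cluster point. Since $d_n\to0$ and $T$ is continuous, $x^*\in\operatorname{Fix}T$. For $z\in S_0$, evaluate the limit in (3.17) along a subsequence converging to $x^*$. By (3.15),

$$\limsup_{n\to\infty}\|x_n-z\|\le\lim_{n\to\infty}\|x_n-z\|_n\le(1-\sigma)^{-1/2}\|x^*-z\|.$$

Letting $z\to x^*$ in $S_0$, we conclude that $\|x_n-x^*\|\to0$. ∎

Combining Theorem 3.6 with Lemma 2.1 gives the result for problem (1.1).

**Corollary 3.7.** *Let $f:H\to\mathbb R$ be any convex function satisfying (1.2), let $C$ be closed and convex, and assume that (1.1) is consistent. Let $0<\lambda<2/L$, $\sigma\in(0,1)$ and $T=\operatorname{Proj}_C(I-\lambda\nabla f)$. Then, almost surely, the sequence $\{x_n\}$ generated by (3.12) and (3.13) and the feasible sequence $\{Tx_n\}$ converge in norm to the same point of $S$.*

For $C=H$, this is the gradient method with step $\lambda$ on an initial block of coordinates and step $(1-\sigma)\lambda$ on the others. For every $\sigma\in(0,1)$, it almost surely converges in norm on the function of Theorem 3.2. On that function, no sequence of scalar steps approaches the minimizer from any point outside $-K$.
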